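# Polynomial Mesh Quality for Spherical Shapes in Three Dimensions using a Quantitative Schoenflies Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesh morphing in shape optimization moves the nodes of one initial mesh and never changes its connectivity. We bound the distortion needed to reach a given shape in this way. Every smooth embedded 2-sphere of reach at least $1/N$ in the unit ball of $\mathbb R^3$ is the image of the round sphere under an ambient isotopy which, together with its inverse, has $C^2$-norm at most $N^C$. Here $C$ is an absolute constant. Hence a single mesh with polynomially many cells can be morphed onto each of these shapes with polynomial aspect ratios. If two further derivatives of the shape and the node densities are polynomially controlled, the deformation can also solve both parameterization tracking problems of Luft and Schulz exactly, with polynomial bounds on each side of the shape. The core of the proof is a polynomial version of Alexander's theorem for polyhedral spheres with vertices on a grid. For unknotted tori, a theorem of Hass, Lagarias and Thurston implies that exponential distortion can be necessary. Our results concern existence, and the exponent $C$ is not computed.

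## 1 Introduction

A shape optimization routine based on mesh morphing meshes the hold-all domain once, around an initial shape, and afterwards only moves nodes. It can succeed only if this mesh has some position which fits the optimal shape and still has usable cells. The optimal shape is not known in advance, so a guarantee must be uniform over all shapes of a given feature size.

Luft and Schulz [14, 15] describe node positions by pre-shapes, that is, by embeddings of the initial shape and diffeomorphisms of the hold-all domain. Using the theorem of Dacorogna and Moser [5], they show that targeted surface and volume cell sizes can be attained without changing the optimal shape. This result is qualitative. It does not bound the first derivatives of the deformation, which govern aspect ratios. Nor does it bound the second derivatives, which govern how fine a mesh must be to follow the deformation without inverted cells.

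In the plane, quantitative results are available. The authors of [2] construct compatible triangulations of two polygons with quadratically many cells. In [6], bi-Lipschitz parameterizations of curves are extended with polynomial loss, and [21] treats area-preserving extensions.

In three dimensions, a deformation onto any spherical shape exists by Alexander's theorem [1]. Its proof cuts the sphere along many discs and undoes the cuts one after another, so a direct estimate multiplies the losses of all steps. Bijective volume maps are constructed algorithmically in [3, 13] by refining the mesh, but we know of no polynomial bound for these constructions. In neighboring problems the losses are real. Discs spanning unknotted curves can require exponentially many triangles [11] and exponential area [10]. For hyperspheres of dimension at least five, the loss of reach along an isotopy to the round sphere has no computable bound [19].

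The closest earlier result is the quantitative Schoenflies theorem of Gauld and Väisälä [9], which gives bi-Lipschitz extensions of collared spheres. It uses infinite repetition in the manner of Mazur [16]. Such a construction has a singular point, and bounds neither second derivatives nor a number of cells.

In this work we show that, for spheres in $\mathbb R^3$, both can be bounded polynomially. To our knowledge, no subexponential bound was known. We borrow from [16] the observation that the two sides of a sphere cancel when they are glued along a disc. We use it finitely many times, to replace Alexander's sequence of steps by one auxiliary solid with two decompositions into simple blocks. The blocks are treated side by side, so only a bounded number of maps is ever composed.

Section 2.1 proves the polyhedral result, Theorem 1. Section 2.2 deduces the smooth result, Theorem 2, and adds parameterization tracking in Theorem 3. Section 3 applies these results to meshes with fixed connectivity and shows that they fail for tori.

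## 2 Theoretical Aspects of Deformations with Polynomial Distortion

Throughout, $N\ge2$. A number is *polynomial* if it is at most $N^C$, and *inverse polynomial* if it is at least $N^{-C}$. A parameter chosen *small* has size $N^{-C}$, with $C$ large in terms of the earlier choices.

In each statement below, the exponents in the conclusion depend only on the exponents in the hypothesis, and the members of a family share their exponents. We may therefore apply a statement to polynomially many objects side by side, but only a bounded number of times in succession.

### 2.1 Deformation of Polyhedral Shapes

#### 2.1.1 Preliminaries on Moderate Polyhedra

A polyhedron in a Euclidean space of bounded dimension is *moderate* if it is a union of simplices whose vertex coordinates are fractions with polynomial numerators and denominators. There are only polynomially many such simplices. A piecewise affine map is moderate if its graph is. We write $X\cong Y$ if there is a moderate homeomorphism from $X$ to $Y$. We use three elementary facts without further comment.

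- Any family of moderate polyhedra consists of subcomplexes of one moderate triangulation. Indeed, by Cramer's rule they are cut out by hyperplanes with polynomial integer coefficients. The arrangement of these hyperplanes has moderate vertices and can be triangulated without new ones. Hence unions, intersections, closures of differences, cones and coordinate projections are moderate. So are inverses, compositions of two maps, and maps pasted from any number of moderate maps. Nonzero volumes of moderate simplices, and nonzero distances between them, are inverse polynomial.
- Two complexes of moderate convex cells with the same face structure are moderately homeomorphic. To see this, choose a moderate interior point in each cell and map the derived subdivisions simplicially.
- We may glue polynomially many copies of subcomplexes of a moderate three-dimensional triangulation along common subcomplexes. After barycentric subdivision, the result is realized in $\mathbb R^7$ by placing its $j$-th vertex at $(j,j^2,\dots,j^7)$.

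In Section 2.1, all discs and spheres are moderate and two-dimensional. A *standard ball* is a polyhedron moderately homeomorphic to a tetrahedron. We use the Jordan–Brouwer theorem and the planar Schoenflies theorem. They imply that each closed side of a polyhedral sphere is a piecewise linear 3-manifold.

The next three lemmas are quantitative versions of classical facts [22].

**Lemma 1 (Discs and Standard Balls).**

(a) Every disc is moderately homeomorphic to a triangle.

(b) A moderate homeomorphism between the boundaries of two discs, or of two standard balls, extends to a moderate homeomorphism.

(c) The following are standard balls: a cone over a disc or a sphere, the product of a disc and an interval, and the union of two standard balls meeting in a common boundary disc.

*Proof.* (a) Take a moderate triangulation with $n$ vertices. By Tutte's theorem [24, 8], it has a straight-line drawing which fills a strictly convex polygon. We need no estimate for this drawing. Rotate it so that the vertices have distinct heights, and number them $1,\dots,n$ by height.

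The horizontal lines through the vertices cut the drawing into triangles and trapezoids. Extend the numbering affinely over the triangles of the original disc. Its integer level sets cut that disc into moderate cells with the same face structure.

Now redraw the points of the $j$-th line equidistantly, in the same order, on the segment $|x|\le (j-1)(n-j)$, $y=j$. We obtain the same face structure again, now filling a moderate convex polygon. Coning maps this polygon onto a triangle.

(b) Pass to a triangle or a tetrahedron and extend by coning.

(c) Cones over discs and products are covered by (a). For a union, map the common disc onto the common face of two tetrahedra. Extend by (b), first over the two remaining boundary discs and then over the two balls. A cone over a sphere is such a union. ∎

**Lemma 2 (Collars and Absorption).** Let $X$ be a moderate compact 3-manifold.

(a) Let $S$ be a union of components of $\partial X$. There is a moderate homeomorphism $X\to X\cup(S\times[0,1])$ which sends $x\in S$ to $(x,1)$ and fixes the other boundary components.

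(b) If standard balls are attached to $X$ along pairwise disjoint boundary discs, one disc for each ball, the result is moderately homeomorphic to $X$.

*Proof.* (a) We follow Connelly [4], but use only three rounds. Take a barycentric subdivision, and color each vertex by the dimension of the simplex of which it is the barycenter. For $i=0,1,2$, let $\lambda_i$ be the sum of the hat functions on $S$ of the vertices of color $i$. For a function $\lambda\ge0$ on $S$, put
$$X_\lambda=X\cup\{(x,s):x\in S,\ 0\le s\le\lambda(x)\}.$$

The star of a vertex $v\in S$ is a cone over a disc, so it is standard. The polyhedron $X_{\lambda_i}$ arises by attaching a cone to each such star of color $i$. By Lemma 1, we can map the star onto the enlarged star by a homeomorphism which is the identity on the link and is $x\mapsto(x,\lambda_i(x))$ on $S$. Stars of equal color meet only in their links. Hence these maps paste with the identity to a moderate homeomorphism $g_i:X\to X_{\lambda_i}$.

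A homeomorphism $X\to X_\lambda$ with $x\mapsto(x,\lambda(x))$ on $S$ extends to $X_{\lambda_i}\to X_{\lambda+\lambda_i}$ by $(x,s)\mapsto(x,\lambda(x)+s)$. We compose this extension with $g_i$. Since $\lambda_0+\lambda_1+\lambda_2=1$, three such steps prove (a).

(b) By (a), each attaching disc $D$ is the base of a standard ball $A\cong D\times[0,1]$ in $X$, and these balls are disjoint. The union of $A$ with the attached ball is standard. By Lemma 1, $A$ can be mapped onto this union while the disc $\overline{\partial A\setminus D}$ stays fixed. Paste these maps with the identity. ∎

Let $Q\subset\mathbb R^3$ be a moderate convex polytope. Let $\mathbb S$ be the 3-sphere obtained by attaching a cone over $\partial Q$ to $Q$. A sphere $S\subset\operatorname{int}Q$ has two closed *sides* in $\mathbb S$. If $X$ is one of them, $X^c$ denotes the other.

**Lemma 3 (Complements and Cancellation).**

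(a) If $A\subset\operatorname{int}Q$ is a standard ball, then $\overline{Q\setminus A}\cong\partial Q\times[0,1]$ by a map which is the identity on $\partial Q$. In particular, $\overline{\mathbb S\setminus A}$ is standard.

(b) Let $X$ be a side of any sphere $S\subset\operatorname{int}Q$, and let $\delta\subset S$ be a disc. Then $X\cup_\delta X^c$, obtained by gluing the two sides along $\delta$ only, is standard.

*Proof.* (a) First let $A$ be convex. From an interior point of $A$, take the common refinement of the cones over the faces of $A$ and of $Q$. It cuts $\overline{Q\setminus A}$ into convex cells with the face structure of a product.

In general, take a moderate homeomorphism from a tetrahedron onto $A$. Let $\sigma$ be the image of a small interior tetrahedron on which it is affine. By the convex case, $\overline{A\setminus\sigma}\cong\partial A\times[0,1]$. Lemma 2(a) then gives $\overline{Q\setminus A}\cong\overline{Q\setminus\sigma}$, fixing $\partial Q$, and the convex case applies again. Finally, $\overline{\mathbb S\setminus A}$ is a cone with a collar attached, so it is standard.

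(b) Put $D=\overline{S\setminus\delta}$. Choose a standard ball $A\cong D\times[0,1]$ with base $D$ in a collar of the bounded side. Then $X\cup_\delta X^c$ arises from $\overline{\mathbb S\setminus A}$ by attaching $A$ along the disc $\overline{\partial A\setminus D}$. Apply (a) and Lemma 2(b). ∎

#### 2.1.2 Simultaneous Treatment of Surgeries

A *tree of balls* is a moderate union of polynomially many balls, glued along pairwise disjoint boundary discs in the pattern of a tree. The point of the next lemma is that the depth of the tree does not enter the exponent.

**Lemma 4 (Trees of Standard Balls).** A tree $W$ of standard balls is standard.

*Proof.* Denote the balls by $X_v$ and choose a root $o$. Let $k(v)$ be the depth of $v$, and let $m$ be the largest depth plus one. For $v\ne o$, let $D_v$ be the disc joining $X_v$ to its parent. In the sphere $\Sigma=\partial W$, the circle $\partial D_v$ bounds a disc $E_v$ on the side of $v$ and its descendants.

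Let $C_o$ be $\Sigma\times[0,m]$ with a cone attached over $\Sigma\times\{m\}$. For $v\neq o$, put
$$C_v=E_v\times[0,m-k(v)],\qquad D_v'=\overline{\partial C_v\setminus (E_v\times\{0\})}.$$
All $C_v$ are standard. The balls $C_w$ belonging to the children $w$ of $v$ are disjoint and lie in $C_v$. Let $R_v$ be the closure of their complement in $C_v$. Attaching the $C_w$ to $R_v$ along the discs $D_w'$ gives back $C_v$. So $R_v$ is standard by Lemma 2(b).

Map $\Sigma$ identically to $\Sigma\times\{0\}$. By Lemma 1(b), extend to all discs $D_v\to D'_v$ at once, and then to all balls $X_v\to R_v$ at once. This gives $W\cong C_o$. ∎

Let $S$ be a sphere and $D$ a disc with $D\cap S=\partial D$. The circle $\partial D$ cuts $S$ into discs $D_1$ and $D_2$. *Surgery* along $D$ replaces $S$ by its *children* $S_i=D_i\cup D$.

A *surgery tree* for a sphere $\Sigma\subset\operatorname{int}Q$ is a sequence of polynomially many surgeries, starting from $\Sigma$, along pairwise disjoint discs in $\operatorname{int}Q$. Each surgery is applied to one of the current spheres, and its disc may cross the other current spheres. Every sphere which occurs consists of a subsurface of $\Sigma$ and some of the discs. The final spheres are the *leaves*.

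**Proposition 5 (Surgery Trees).** If all leaves of a surgery tree for $\Sigma$ bound standard balls in $Q$, then both sides of $\Sigma$ are standard.

*Proof.* For each surgery, with children $S_1$ and $S_2$, choose three small triangles in $\Sigma$, called *marks*. The marks $\delta$ and $\delta_1$ lie in the subsurface belonging to $S_1$, and $\delta_2$ lies in the subsurface belonging to $S_2$. We choose all marks of all surgeries disjoint from each other and from the boundaries of the surgery discs.

A *block* is either a side of a leaf, or a polyhedron $Y\cup_{\delta'}Y^c$, where $Y$ is a side of a sphere in the tree and $\delta'$ is a mark on it. By Lemma 3, all blocks are standard with one common exponent.

For each side $X$ of each sphere $S$ in the tree, we construct a polyhedron $W(X)\supset X$ with three properties.

(i) $W(X)$ is a tree of blocks.

(ii) $W(X)$ arises from $X$ by attaching trees of blocks, each along one mark on $\partial X$.

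(iii) Suppose a disc in $\partial X$ misses the marks and surgery circles of $S$ and of its descendants. Then it lies in the boundary of a single block of (i), and it misses all gluing discs.

The blocks in (i) and (ii) will be different. For a leaf, put $W(X)=X$. Otherwise, let $D$ be the surgery disc of $S$.

*Case 1: $D\subset X$.* The disc cuts $X$ into sides $X_1$ and $X_2$ of the children. Put
$$W(X)=W(X_1)\cup_D W(X_2).$$
By (iii) for the children, $D$ joins one block to one block. The three properties are inherited.

*Case 2: $D\subset X^c$.* The disc cuts $X^c$ into sides $Y_1$ and $Y_2$ of the children. Put
$$W(X)=(X\cup_\delta X^c)\ \cup_{\delta_1}W(Y_1^c)\ \cup_{\delta_2}W(Y_2^c),$$
where $\delta_i\subset\partial X^c$ is identified with $\delta_i\subset\partial Y_i^c$. The first term is a block, which gives (i) and (iii).

For (ii), cut along $\delta$ and $D$ instead. What is attached to $X$ along $\delta$ consists of the two blocks $Y_i\cup_{\delta_i}Y_i^c$, glued along $D$, and of the trees attached to the $Y_i^c$. This is a tree of blocks.

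The induction composes no maps. It only glues polynomially many copies of subcomplexes of one moderate triangulation of $\mathbb S$, so every $W(X)$ is moderate.

Now let $X$ be a side of $\Sigma$. By (i) and Lemma 4, $W(X)$ is standard. By (ii), Lemma 4 and Lemma 2(b), we have $W(X)\cong X$. ∎

#### 2.1.3 A Polynomial Version of Alexander's Theorem

**Theorem 1 (Polyhedral Shapes).** Every moderate polyhedral sphere in $\mathbb R^3$ bounds a standard ball.

Moreover, there is an absolute constant $C$ with the following property. Let $N\geq2$ be an integer, and let $\Gamma\subset(-2,2)^3$ be an embedded triangulated sphere with vertices in $N^{-1}\mathbb Z^3$. Then there are two tetrahedral meshes of $[-2,2]^3$ with the same connectivity, such that the induced homeomorphism fixes the boundary and maps $\partial[-1,1]^3$ onto $\Gamma$. The number of cells, their aspect ratios, and the numerators and denominators of the node coordinates are at most $N^C$.

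*Proof.* Let $\Omega$ be the closed region bounded by a moderate sphere $\Gamma\subset\operatorname{int}Q$.

*Step 1: replacing saddles by horizontal pieces.* An exterior collar gives a moderate function $p:Q\to[0,1]$ with zero set $\Omega$, such that $\{p\le s\}\cong\Omega$ for small $s$. Triangulate $Q$ so that $p$ is affine on simplices. After a moderate shear, the vertices have distinct heights $x_3$. Let $T$ be the set of these heights, and put $d(x)=\operatorname{dist}(x_3,T)$.

Along an edge leaving $\Omega$, the ratio $d/p$ is a positive constant near $\Omega$. Choose a polynomial integer $K$ such that all these constants lie strictly between $1/K$ and $K$. Put
$$q=\max\{p/K,\ \min\{d,Kp\}\},\qquad \Omega'=\{q\le s\},$$
with $s$ small.

The functions $p$ and $q$ have the same zero set. Take a triangulation on which both are affine. If $s$ is below their positive vertex values, their level sets at $s$ cut its simplices in the same pattern. Hence $\Omega'\cong\{p\le s\}\cong\Omega$.

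The sphere $\Sigma=\partial\Omega'$ consists of the *walls*
$$\{p=s/K,\ d\ge s\}\quad\text{and}\quad\{p=Ks,\ d\le s\},$$
and of the horizontal *floors*
$$\{d=s,\ s/K\le p\le Ks\}.$$
By the choice of $K$, the walls meet no edge of the triangulation chosen for $p$.

The planes $\{d=s\}$ cut space into slabs. Within a slab, the wall meets each tetrahedron in the empty set or in a trapezoid spanning the slab. So its components are annuli whose horizontal sections are simple closed polygons. Each floor component is a disc with holes. At each of its boundary circles, one such annulus leaves upward or downward.

*Step 2: columns are standard.* A *column* is the solid bounded by the part of one annulus between two moderate heights, together with two horizontal discs. Triangulate it moderately. For small $\varepsilon$, cut it at the heights $a$ and $a\pm\varepsilon$, where $a$ runs through the vertex heights.

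A slice containing no vertex has the face structure of a disc times an interval, so it is standard. Consider a slice between $a$ and $a\pm\varepsilon$, with section $P$ at height $a$, and rescale its height to one. Triangulate $P\times[0,1]$ without new vertices. The slice is obtained by moving the vertices of one end by at most $\varepsilon N^C$, where $C$ does not depend on $\varepsilon$. For small $\varepsilon$ this preserves the triangulation, so the slice is standard. By Lemma 4, the column is standard.

*Step 3: the surgery tree.* Number the annuli $A_1,A_2,\dots$ so that, within each slab, an annulus precedes those which surround it. Choose a new small $\varepsilon$. If $A_j$ lies in the slab $a\le x_3\le b$, perform surgery along the two flat discs bounded by its sections at heights $a+j\varepsilon$ and $b-j\varepsilon$. Do this in the order of the numbering.

These discs have distinct heights. The interior of such a disc meets $\Sigma$ only in the middle parts of annuli inside $A_j$, which have already been split off. So every surgery is admissible.

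A leaf either bounds a column, or consists of one floor component with short capped walls at its boundary circles. Consider the second case, and let $X$ be the region enclosed. By symmetry, assume that the wall at the outer circle leaves upward, and let $C_0$ be its column.

The columns at the holes are pairwise disjoint. Those leaving upward lie in $C_0$ and are shorter than $C_0$, by our numbering. Therefore
$$X\cup\bigcup_{\text{upward}}C_i=C_0\cup\bigcup_{\text{downward}}C_i .$$
On both sides, standard balls are attached along disjoint discs. Lemma 2(b) gives $X\cong C_0$. Thus all leaves bound standard balls, and $\Omega\cong\Omega'$ is standard by Proposition 5.

*Step 4: the ambient map.* Take $Q=[-2,2]^3$. Lemma 3(a) gives a moderate homeomorphism from $\overline{Q\setminus[-1,1]^3}$ onto $\overline{Q\setminus\Omega}$ which fixes $\partial Q$. Extend it over $[-1,1]^3$ by Lemma 1(b). A moderate triangulation of its graph projects to the two required meshes. ∎

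### 2.2 Deformation of Smooth Shapes

Let $B_r$ be the closed ball of radius $r$ about the origin. We take the hold-all domain $\mathbb D=B_2\subset\mathbb R^3$ and the initial shape $M=\partial B_1$. The *reach* of a surface is the supremum of the distances below which nearest points on it are unique [7].

A smooth map is *moderate* if, for every $j$, its derivatives of order $j$ are bounded by $N^{C_j}$. For local diffeomorphisms we also require an inverse polynomial Jacobian determinant, so that local inverses are moderate as well. Isotopies start at the identity, and their bounds include derivatives in time. A closed surface in $B_{3/2}$ is moderate if its reach is inverse polynomial and its normal field is moderate. Such a surface is covered by polynomially many small coordinate discs.

#### 2.2.1 Moderate Pre-Shapes for Surfaces

**Lemma 6 (Germs).** Let $G$ be a moderate orientation-preserving local diffeomorphism on a small ball about $0$ in $\mathbb R^2$ or $\mathbb R^3$, with $|G(0)|\le3/2$. Then there is a moderate isotopy $E_t$, supported in $\operatorname{int}B_2$, with $E_1=G$ on a smaller ball of inverse polynomial radius.

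*Proof.* By the singular value decomposition, $G$ is a composition of a translation, two rotations, positive coordinate stretches, and a germ $H$ tangent to the identity. We realize each factor using cutoff functions $\chi$.

For the translation, use the flow of a cut-off constant field. For a rotation $e^{A}$, use $e^{t\chi(|x|)A}x$. For a stretch of $x_1$, use $x+t\chi(x_2,\dots)(\varsigma(x_1)-x_1)e_1$. Here $\varsigma$ is a moderate increasing function which equals the stretch near $0$ and the identity for $|x_1|\geq1/2$. For $H$, use $x+t\chi(x/\varepsilon)(H(x)-x)$ with $\varepsilon$ small. ∎

The next proof adapts Smale's vector field argument [23]. Trajectories can separate exponentially, so we do not use them as coordinate lines. We use instead a function which increases along them, obtained by averaging as for time functions in Lorentzian geometry [12].

**Lemma 7 (Parameterizations and Isotopies of Spheres).**

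(a) Every moderate smooth sphere $\Gamma$ admits a moderate diffeomorphism $\varphi:M\to\Gamma$.

(b) Every moderate orientation-preserving diffeomorphism of $M$ is the end of a moderate isotopy.

*Proof.* Let $P$ be a Riemannian surface diffeomorphic to the plane. Assume that it consists of the Euclidean region $\mathbb R^2\setminus(-1,1)^2$ and a *core*, which is covered by polynomially many small charts with moderate metric. For $a\geq1$, let $P_a$ be the complement in $P$ of $\mathbb R^2\setminus(-a,a)^2$. Let $X$ be a moderate unit vector field with $X=e_1$ outside the core, and let $Y$ be its rotation by a right angle.

*Step 1: there is a moderate function $u$ with $Xu\ge N^{-C}$ and $u=x_1$ outside $P_3$.*

Call a piecewise smooth curve *increasing* if its tangent makes an angle less than $\pi/4$ with $X$. By the Poincaré–Bendixson theorem, each trajectory of $Y$ is a properly embedded line which separates $P$. An increasing curve can cross it in only one direction, hence at most once. Cover $P_5$ by polynomially many small flow boxes of $Y$. In each box, an increasing curve takes each value of the transverse coordinate at most once. So increasing curves in $P_5$ have polynomial length.

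Let $T(x)$ be the supremum of the lengths of increasing curves in $P_5$ which end at $x$. This function is lower semicontinuous and polynomially bounded, and it grows at least at unit rate along increasing curves. For a fixed mollifier $\kappa$ and small $\varepsilon$, put
$$T_\varepsilon(x)=\int T\big(\exp_x(\varepsilon aX+\varepsilon bY)\big)\,\kappa(a,b)\,\mathrm da\,\mathrm db .$$
This is an integral of $T$ against a moderate kernel, so it is moderate on $P_4$. For fixed $(a,b)$, the map inside $T$ takes trajectories of $X$ to increasing curves of speed at least $1/2$. Hence $XT_\varepsilon\ge1/2$.

Fix a smooth function $\theta$ with $\theta=0$ on the core, $\theta=x_1$ outside $P_3$, $\partial_1\theta\ge0$, and $\partial_1\theta>0$ outside $P_2$. Fix a cutoff $\chi$ supported in $P_3$ and equal to one on $P_2$. Then $u=\theta+\varepsilon'\chi T_\varepsilon$ has the required properties for small $\varepsilon'$.

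*Step 2: any such $u$ is the first component of a moderate diffeomorphism $(u,v):P\to\mathbb R^2$ which is the identity outside $P_4$.*

Since $u$ has no critical point, its level sets have no closed components. Each level set has exactly two ends, so it is a single line. Its length in $P_4$ is polynomial, because near each point it is one nearly straight arc on an inverse polynomial scale.

Fix a cutoff $0\le\chi\le1$ on $\mathbb R^2$, supported in $(-4,4)^2$ and equal to one near $[-3,3]^2$. Regard it also as a function on $P$. Put
$$c(a)=\int_{\mathbb R}\chi(a,x_2)\,\mathrm dx_2\Big/\int_{\{u=a\}}\chi\,\mathrm ds\qquad(|a|\le3),$$
and $c(a)=1$ otherwise. Let $v=x_2$ for $x_2\le-4$, and let $v$ grow along the level lines of $u$ at the rate $1-\chi+c(u)\chi$. Then $v=x_2$ outside $P_4$, and $(u,v)$ is a diffeomorphism with inverse polynomial Jacobian.

For small times, the flow of $\nabla u/|\nabla u|^2$ is moderate and maps level lines to level lines. Differentiating the line integrals along this flow shows that $c$ and $v$ are moderate. The same argument applies if $u$ depends moderately on a parameter.

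*Step 3: proof of (a).* Remove a point from $\Gamma$. Invert and rescale a small chart around it, and interpolate the metrics by a cutoff. This gives a surface $P$ as above, whose curvature form is supported well inside the core. Its integral is zero by the Gauss–Bonnet theorem.

Split the curvature form by a partition of unity into polynomially many forms supported in small discs. By passing their integrals along a spanning tree of overlapping discs, we make each integral zero. Each form then has a moderate primitive supported in its disc. Their sum $\omega$ is a moderate primitive of the curvature form, supported in the core.

Correcting the Levi-Civita connection by $\omega$ gives a flat metric connection. Since $P$ is simply connected, $e_1$ extends to a parallel unit field $X$. It satisfies $\nabla X=\pm\omega\otimes Y$, so it is moderate. Steps 1 and 2 give a moderate diffeomorphism $P\to\mathbb R^2$ which is the identity near infinity. Adding the point at infinity proves (a).

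*Step 4: proof of (b).* After a rotation and Lemma 6, the diffeomorphism is the identity on a small disc. Stereographic projection and scaling turn it into a moderate diffeomorphism $f=(f_1,f_2)$ of $\mathbb R^2$ supported in $(-1,1)^2$.

Write $\nabla f_1=|\nabla f_1|e^{i\vartheta}$ with $\vartheta=0$ outside the square, and put $X_t=e^{it\vartheta}$. A function given by Step 1 for $X_t$ also works for all parameters within a small distance of $t$. The requirements on $u$ are convex. So a partition of unity in $t$ gives a moderate family $u_t$ with $u_0=x_1$ and $u_1=f_1$.

Step 2 now gives a moderate isotopy ending at a map $g$ with $g_1=f_1$. We finish with $(1-t)g+tf$, whose Jacobian determinant is $(1-t)\det Dg+t\det Df$. ∎

#### 2.2.2 Moderate Pre-Shapes for the Hold-All Domain

We now transfer Theorem 1 to smooth shapes. The smoothing follows the order used by Munkres [18], treating faces, then edges, then vertices.

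**Lemma 8 (Parameterization of the Interior).** Let $\Gamma$ be a moderate smooth sphere. For a small $\mu$, there is a moderate orientation-preserving embedding $\Psi:B_{1+\mu}\to\operatorname{int}\mathbb D$ with $\Psi(M)=\Gamma$.

*Proof.* *Step 1: a piecewise affine extension.* Take an orientation-preserving $\varphi$ from Lemma 7(a), and let $n$ be the outer normal of $\Gamma$. For small $\mu$,
$$G(x)=\varphi(x/|x|)+(|x|-1)\,n(\varphi(x/|x|))$$
is a moderate embedding of the shell $\big||x|-1\big|\le9\mu$.

Fix $\eta$ small compared with $\mu$ and the bounds for $G$. Interpolate $G$ on a fine uniform tetrahedral grid, and round the nodal values to a still finer grid. On $\big||x|-1\big|\le8\mu$, this gives a moderate piecewise affine embedding within distance $\eta$ of $G$ in $W^{1,\infty}$.

Choose a moderate convex polytope $\Delta$ with $B_{1-5\mu}\subset\Delta\subset B_{1-4\mu}$. By Theorem 1, the image of $\partial\Delta$ bounds a standard ball. By Lemma 1(b), we can redefine the map on $\Delta$ as a moderate homeomorphism onto this ball.

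We obtain a moderate piecewise affine embedding $f$ of a neighborhood of $B_{1+\mu}$. Triangulate so that $f$ is affine on simplices, and so finely that $DG$ varies by at most $\eta$ on each star in the shell. Call a simplex *outer* if it meets $\{|x|\ge1-3\mu\}$. We may assume that the stars of outer simplices miss $\Delta$. Only simplices near $B_1$ matter below.

*Step 2: faces.* Let $K^0$ be the set of vertices and $K^1$ the union of the edges. Fix a smooth nondecreasing $\zeta$ with $\zeta(s)=s$ on $[0,1]$ which is constant on $[2,\infty)$. For small $r$ and $\alpha$, put
$$\lambda=r\,\zeta\!\left(\frac{\operatorname{dist}(\cdot,K^0)}{r}\right),\qquad \rho=\alpha\lambda\,\zeta\!\left(\frac{\operatorname{dist}(\cdot,K^1)}{\alpha\lambda}\right).$$
The balls of radius $3r$ about the vertices are disjoint and lie in their stars. The set $\{\operatorname{dist}(\cdot,K^1)<3\alpha\lambda\}$ is a disjoint union of neighborhoods of the open edges, each lying in the tetrahedra around its edge. Thus $\rho$ is smooth off $K^1$, has bounded gradient, and is homogeneous of degree one near each vertex.

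For a fixed radial mollifier $\kappa$ and small $\beta$, put
$$f_1(x)=\int f(x+\beta\rho(x)y)\,\kappa(y)\,\mathrm dy\qquad(x\notin K^1).$$
The averaging ball meets at most one triangle. Up to an error $\beta N^C$, the matrix $Df_1$ is therefore a convex combination of two gradients of $f$ which differ by rank at most one. The determinant is affine along such combinations. Hence $\det Df_1$ is inverse polynomial.

*Step 3: edges.* Near an edge, use orthonormal coordinates $(z,t)\in\mathbb C\times\mathbb R$ with the edge on the $t$-axis. Use such coordinates in the image as well, rescaled so that $f(0,t)=(0,t)$. Where $\rho=|z|$, invariance under translations in $t$ and under dilations gives, for $z=|z|e^{i\theta}$,
$$f_1(z,t)=\big(|z|\,a(\theta)e^{i\phi(\theta)},\ t+|z|\,b(\theta)\big).$$
The functions $a$, $b$ and $\phi$ are moderate. By Euler's identity for homogeneous maps, $a$ is inverse polynomial. So is $\phi'$, since the Jacobian is $a^2\phi'$. Closeness to the homeomorphism $f$ gives $\phi(\theta+2\pi)=\phi(\theta)+2\pi$.

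Fix a smooth nondecreasing $\chi$ which is zero on $[0,1/2]$ and one on $[1,\infty)$. For small $\alpha'$, put $\chi_j=\chi\big(2^j|z|/(\alpha'\lambda(0,t))\big)$ and $a_0=\min a$. If the edge is not outer, replace $f_1$ by
$$f_2=\Big(|z|\big(a_0+\chi_1(a-a_0)\big)\,e^{i(\theta+\chi_2(\phi-\theta))},\ \ t+\chi_0|z|b\Big).$$
The three cutoffs vary in disjoint zones.

- Where $\chi_0$ varies, the Jacobian is multiplied by $1+|z|b\,\partial_t\chi_0=1+O(\alpha'N^C)$.
- Where $\chi_1$ or $\chi_2$ varies, $t$ is preserved. In polar coordinates the derivative is triangular, with inverse polynomial diagonal entries.
- Near the edge, $f_2=(a_0z,t)$.

If the edge is outer, put $f_2=A+\chi_0(f_1-A)$ instead, where $A$ is the affine map given by $f$ on an adjacent tetrahedron. Here $|D(f_1-A)|=O(\eta)$ and $|f_1-A|=O(\eta|z|)$ with absolute constants. Hence $|Df_2-DG|=O(\eta)$.

The map $f_2$ is smooth off $K^0$, with polynomial first derivatives and inverse polynomial Jacobian. Within distance $r/2$ of each vertex it is still homogeneous about that vertex.

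*Step 4: vertices.* Near a vertex $v$, write
$$f_2(v+s\omega)=f(v)+s\,a(\omega)\phi(\omega),\qquad \omega,\ \phi(\omega)\in M .$$
As before, $a$ is moderate and inverse polynomial. The map $\phi$ is a moderate orientation-preserving local diffeomorphism of $M$, hence a diffeomorphism. Let $\phi_t$ be the isotopy from Lemma 7(b). With $a_0=\min a$, replace $f_2$ by
$$F(v+s\omega)=f(v)+s\big(a_0+\chi(2s/r)(a(\omega)-a_0)\big)\,\phi_{\chi(4s/r)}(\omega).$$
In polar coordinates the derivative is block triangular in each zone, and $F$ is affine near $v$. At an outer vertex, put $F=A+\chi(2s/r)(f_2-A)$ instead, with $A$ as in Step 3.

The formula for $f_1$ is now used only at inverse polynomial distance from $K^1$, and that for $f_2$ only at inverse polynomial distance from $K^0$. Hence $F$ is a moderate local diffeomorphism on $B_1$. On $1-2\mu\le|x|\le1$, it is within $O(\eta)$ of $G$ in $C^1$.

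*Step 5: matching the boundary.* Interpolate from $F$ to $G$ by a cutoff in $1-2\mu\le|x|\le1-\mu$. By the choice of $\eta$, the result $\Psi$ is a moderate orientation-preserving local diffeomorphism on $B_{1+\mu}$. It agrees with the embedding $G$ near $M$ and near the boundary. By the mapping degree, points inside $G(\partial B_{1+\mu})$ have one preimage and points outside have none. So $\Psi$ is an embedding. ∎

We say that a smooth closed surface $\Gamma\subset B_1$ has *$C^k$-complexity at most $N$* if its reach is at least $1/N$ and its signed distance function $d$ satisfies
$$|D^jd|\le N^j\quad\text{on }\{|d|\le 1/(2N)\},\qquad 2\le j\le k .$$
For $k=2$ the second condition follows from the first, which gives $|D^2d|\le2N$.

**Theorem 2 (Smooth Shapes).** For every $k\ge2$ there is a constant $C$ with the following property. Let $\Gamma\subset B_1$ be a smooth embedded 2-sphere of $C^k$-complexity at most $N$. Then there is a smooth isotopy $\Phi_t$, $0\le t\le1$, supported in $\operatorname{int}\mathbb D$, with $\Phi_1(M)=\Gamma$ and
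$$\|\Phi_t(x)\|_{C^k([0,1]\times\mathbb D)}+\|\Phi_t^{-1}(x)\|_{C^k([0,1]\times\mathbb D)}\le N^C .$$
For $k=2$, the only quantitative assumption is that the reach is at least $1/N$.

*Proof.* First let $\Gamma\subset B_{3/2}$ be moderate, and take $\Psi$ from Lemma 8. We argue as in Palais' disc theorem [20]. Lemma 6 gives an isotopy $E_t$ with $E_1=\Psi$ on a small ball $B_\varep$ of radius $\varepsilon$. Let $R_t$ be a moderate radial isotopy, supported in $B_{1+\mu/2}$, with $R_1(B_1)\subset B_\varepsilon$. Put
$$\Phi_t=(\Psi\circ R_t^{-1}\circ\Psi^{-1})\circ E_t\circ R_t ,$$
where the first factor is extended by the identity. This isotopy is moderate, and $\Phi_1=\Psi$ on $B_1$.

In general, let $d'$ be the mollification of $d$ at scale $c/N$, where $c$ is a sufficiently small absolute constant. On $\{|d|\le1/(4N)\}$, the function $d'$ is moderate, and
$$|d'-d|\le c/N,\qquad|\nabla d'-\nabla d|\le2c,\qquad|D^2d'|\le2N .$$
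Its zero set $\Gamma'$ is a normal graph over $\Gamma$, and it is a moderate sphere.

The flow of $\nabla d'/|\nabla d'|^2$ gives moderate coordinates $(y,s)$ with $y\in\Gamma'$ and $|s|\le1/(10N)$. In these coordinates $\partial_sd\ge1/2$. So $\Gamma$ is a graph $s=w(y)$ with $|w|\le2c/N$, and $w$ has polynomial $C^k$-norm.

Take a fixed bump function $\chi$, supported in $(-1/10,1/10)$, with $\chi(0)=1$. Then $(y,s)\mapsto(y,s+t\chi(Ns)w(y))$ is an isotopy carrying $\Gamma'$ to $\Gamma$. Compose it with the isotopy already constructed for $\Gamma'$. ∎

**Remark 1 (Intermediate Shapes).** The $C^2$-bounds imply that all intermediate shapes $\Phi_t(M)$ have inverse polynomial reach [7, Theorem 4.19]. So the noncomputable loss of reach found in [19] in high dimensions is at most polynomial for spheres in $\mathbb R^3$.

#### 2.2.3 Parameterization Tracking with Polynomial Distortion

Let $g^M$ and $g^{\mathbb D}$ be the initial node densities on $M$ and $\mathbb D$. Let $f^\Gamma$ and $f^{\mathbb D}$ be the targets. For a deformation $\Phi$ of $\mathbb D$ with $\varphi=\Phi|_M:M\to\Gamma$, the tracking functionals of [15] are
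$$\mathfrak J^\tau(\varphi)=\frac12\int_\Gamma\big(g^M\!\circ\varphi^{-1}\,\det D^\tau\varphi^{-1}-f^\Gamma\big)^2\,\mathrm ds,$$
$$\mathfrak J^{\mathbb D}(\Phi)=\frac12\int_{\mathbb D}\big(g^{\mathbb D}\!\circ\Phi^{-1}\,\det D\Phi^{-1}-f^{\mathbb D}\big)^2\,\mathrm dx .$$
Here $\Phi$ is the total deformation from the initial mesh, and $\det D^\tau$ is the surface Jacobian. The volume densities may jump across the shape.

Estimating Moser's flow by Gronwall's inequality gives exponential bounds. We use one-dimensional rearrangements instead, as in the first proof of [17], and arrange them so that boundedly many suffice.

**Lemma 9 (Transport of Densities).** Let $X$ be a fixed compact connected manifold, possibly with boundary, and fix $j\geq1$. Let $\rho_0$ and $\rho_1$ be smooth densities of equal mass, with polynomial $C^j$-norms and inverse polynomial lower bounds. Then an isotopy fixing $\partial X$ carries $\rho_0$ to $\rho_1$. This isotopy and its inverse have polynomial $C^j$-norms.

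*Proof.* Cover $X$ by finitely many coordinate boxes. Suppose two such densities differ only on a compact subset of one box, and have equal integrals along all lines parallel to one axis. Monotone rearrangement on these lines carries one density to the other. By the implicit function theorem it has polynomial $C^j$-bounds, and linear interpolation with the identity gives an isotopy. This *move* fixes $\partial X$ if the axis is transverse to the boundary, or if the difference is supported in the interior.

Write $\rho_i=\sigma+\sum_\nu m_{i\nu}$. Here $\sigma>0$ is a common small constant, and each $m_{i\nu}\ge0$ is compactly supported in one box. A move replaces a summand $m$ by $\zeta(x_1)\int m\,\mathrm dx_1$, where $\zeta\geq0$ is any fixed interior bump of integral one.

Apply this to each coordinate in turn, starting with the transverse one in a boundary box. This turns $m$ into a multiple of a product bump, which we may place in the overlap with a neighboring box. Following a chain of boxes, we turn every summand into a multiple of one fixed bump.

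All intermediate densities are at least $\sigma$, and the number of moves depends only on $X$. Since the masses agree, $\rho_0$ and $\rho_1$ are carried to the same density. Compose the first isotopy with the inverse of the second. ∎

**Theorem 3 (Exact Shape and Volume Tracking).** Let $\Gamma\subset B_1$ be a smooth embedded sphere of $C^4$-complexity at most $N$. Assume the following.

- The surface densities $g^M$ and $f^\Gamma$ are smooth and have equal mass.
- The volume densities $g^{\mathbb D}$ and $f^{\mathbb D}$ are smooth on each closed side of $M$ and $\Gamma$, respectively, and have equal masses on corresponding sides.
- All these densities are at least $1/N$ and have $C^3$-norm at most $N$.

Then there is an isotopy $\Phi_t$ of homeomorphisms of $\mathbb D$, fixing $\partial\mathbb D$, with
$$\Phi_1(M)=\Gamma,\qquad\mathfrak J^\tau(\Phi_1|_M)=0,\qquad\mathfrak J^{\mathbb D}(\Phi_1)=0 .$$
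On each closed side of $M$, every $\Phi_t$ is a smooth embedding. It and its inverse have $C^2$-norm at most $N^C$, where $C$ is absolute.

*Proof.* Let $\Phi^0_t$ be the isotopy of Theorem 2 for $k=4$. The pullback of $f^\Gamma\mathrm ds$ under $\Phi_1^0$ has polynomial $C^3$-norm. By Lemma 9, an isotopy $\psi_t$ of $M$ with polynomial $C^3$-bounds carries $g^M\mathrm ds$ to this pullback. Extend it by
$$\Theta_t(r\omega)=r\,\psi_{t\chi(r)}(\omega),$$
where $0\leq\chi\leq1$ is a fixed bump supported near $r=1$ with $\chi(1)=1$.

On each side of $M$, the pullback of $f^{\mathbb D}\mathrm dx$ under $\Phi^0_1\circ\Theta_1$ has polynomial $C^2$-norm and the same mass as $g^{\mathbb D}\mathrm dx$. Apply Lemma 9 on both sides. The two isotopies fix $M$, so they paste to an isotopy $\Xi_t$. Then $\Phi_t=\Phi^0_t\circ\Theta_t\circ\Xi_t$ has the stated properties. ∎

## 3 Application to Computational Meshes

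### 3.1 Morphing One Mesh onto All Spherical Shapes

In Theorem 1, the mesh depends on the target. The second derivative bounds of Section 2.2 remove this dependence.

Consider a tetrahedral mesh of a polyhedron in $\mathbb D$ whose boundary nodes lie on $\partial\mathbb D$. We call it *fitted* if the nodes of each cell lie in one closed side of $M$. The aspect ratio of a cell is its diameter divided by its inradius.

**Theorem 4 (Mesh Morphing with Fixed Connectivity).** There is an absolute constant $C$ with the following property. Take any fitted mesh with aspect ratios at most $\sigma$ and cell diameters at most $h\le N^{-C}/\sigma$. Let $\Gamma\subset B_1$ be any smooth embedded sphere of reach at least $1/N$. Then the nodes can be moved continuously, with the boundary nodes fixed, so that:

- the mesh remains valid, with aspect ratios at most $\sigma N^C$;
- the nodes on $M$ end on $\Gamma$.

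Under the assumptions of Theorem 3, the motion can also be chosen so that each cell $K$, with final position $K'$, satisfies
$$\left|\frac{f^{\mathbb D}(z')\,|K'|}{g^{\mathbb D}(z)\,|K|}-1\right|\le\sigma hN^C .$$
Here $z$ is a node of $K$, $z'$ is its final position, and the densities are evaluated on the side of the cell.

*Proof.* Move each node $z$ along $\Phi_t(z)$, with $\Phi_t$ from Theorem 2 or Theorem 3. Let $\Phi_{t,h}$ be the resulting piecewise affine map.

Two nodes of a cell can be joined within their closed side by a path at most twice as long as their distance. Taylor's formula therefore gives, for an absolute $C_1$,
$$\big|D\Phi_{t,h}|_K-D\Phi_t(z)\big|\le\sigma hN^{C_1}.$$
If $C$ is large, the matrices $D\Phi_{t,h}|_K$ have positive determinant, and they and their inverses have polynomial norm. This bounds the aspect ratios.

A continuous piecewise affine map with positive determinants is open. Since $\Phi_{t,h}$ is the identity on the boundary, it has degree one, and hence it is a homeomorphism.

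Under the assumptions of Theorem 3, we have $\det D\Phi_1=g^{\mathbb D}/(f^{\mathbb D}\circ\Phi_1)$ on each side. The displayed estimate then gives the assertion on volumes. ∎

A shape-regular quasi-uniform mesh satisfies the hypothesis with polynomially many cells. It can be chosen before the optimal shape is known.

### 3.2 Comparison with Unknotted Tori

Theorems 2 and 4 do not extend to tori. We deduce this from the following result of Hass, Lagarias and Thurston [10]. There are $c>0$ and smooth unknotted closed curves $\gamma_j$ of length one and thickness $r_j\to0$ such that every embedded disc spanning $\gamma_j$ has area at least $e^{c/r_j}$. The thickness is the maximal radius of an embedded normal tube.

Translate $\gamma_j$ into $B_{1/2}$, and let $\Gamma_j$ be the boundary of its tube of radius $r_j/2$. This is an unknotted torus in $B_1$ of reach at least $1/N_j$, where $N_j=2/r_j$. As initial shape, take the boundary of a smooth or polyhedral solid torus $T\subset\mathbb D$ whose core bounds a flat convex disc $D_0$.

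**Theorem 5 (Exponential Distortion for Tori).** Let $\Phi$ be a homeomorphism of $\mathbb R^3$ which is the identity outside $\mathbb D$. Assume that it is either a diffeomorphism, or piecewise affine with $m$ tetrahedra of affinity covering $T\cup D_0$. Assume also that $\Phi(\partial T)$ is a normal graph over $\Gamma_j$ of height less than $r_j/4$. Then, for an absolute $c'>0$ and all large $j$,
$$\operatorname{Lip}(\Phi)\ge e^{c'N_j}.$$
In the piecewise affine case, also $m\ge e^{c'N_j}$.

*Proof.* The solid torus $\Phi(T)$ has core $\gamma_j$ and lies in the tube of radius $3r_j/4$. The core of a solid torus is unique up to isotopy. So there is an embedded piecewise smooth disc which spans $\gamma_j$ and agrees with $\Phi(D_0)$ outside $\Phi(T)$.

Compress the tube of radius $3r_j/4$ towards $\gamma_j$ by a factor $\varepsilon$, keeping everything outside radius $7r_j/8$ fixed. These homeomorphisms can be chosen with an absolute Lipschitz constant. The area of the compressed part of the disc tends to zero with $\varepsilon$. Corners can be rounded with arbitrarily small change of area. Hence
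$$e^{c/r_j}\le C\operatorname{area}\Phi(D_0).$$
The area on the right is at most $4\pi\operatorname{Lip}(\Phi)^2$. In the piecewise affine case it is also at most $4\pi m$, since each tetrahedron contributes one planar subset of $\mathbb D$. ∎

## 4 Conclusion and Outlook

For a spherical shape in three dimensions, keeping the initial connectivity costs at most a polynomial in the inverse feature size, both in the number of cells and in their aspect ratios. With two further derivatives of the shape and controlled densities, this remains true when the cell sizes are prescribed as in [15]. For unknotted tori, both costs can be exponential, whatever method moves the nodes.

Several questions remain. We have not tried to optimize the exponent, and the one given by the proof is far too large for practical use. We also construct a path of good meshes without asking that it decrease a shape objective. It would be interesting to find a mesh quality functional whose descent flow obeys polynomial bounds of the same kind.
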